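# On Limits of Non-Coercive Control Problems. The Case of Fixed Linear Dynamics

Claude

*Autonomous unpublished manuscript*

We consider a sequence of integral costs for one linear control system with smooth coefficients. The integrands depend on time and control. They are only assumed to be non-positive at the origin and bounded below by an $L^1$-bounded sequence of functions. We ask whether a limit $V$ of the value functions comes from a limiting control problem for the same system. The answer is governed by the subspace $K$ of directions along which $V$ is constant.

Suppose that no non-zero generalized control produces a closed trajectory lying in $K$. Then controls with bounded cost and end point are bounded as distributions of order $\dim K$. A subsequence of the costs Γ-converges to an integral functional of the measure $\Theta^Tu$, where $\Theta$ is a polynomial matrix, and values and solutions converge. Every functional of this form occurs as a limit. The condition on $K$ is also necessary for $V$ to force such compactness. For a controllable system with one input, it holds for all proper subspaces exactly when the system is disconjugate.

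## 1 Introduction.

This paper is concerned with sequences of functionals

$$I_n(u)=\int_0^1 f_n(t,u(t))\,dt,\qquad u\in L^1([0,1];\mathbb R^m),\tag{1}$$

and with the problems

$$\text{minimize}\quad I_n(u)\quad\text{s.t.}\quad Tu:=\int_0^1B(t)u(t)\,dt=x.\tag{2}$$

Here $B$ is an $N\times m$ matrix of class $C^\infty$ which does not depend on $n$. By variation of constants, every fixed end point problem with cost (1) for a linear system with smooth coefficients can be written in this way.

For functionals which are equi-coercive in $L^1$ the theory is classical. Bouchitté [1] and Buttazzo and Freddi [3] showed that the Γ-limits are functionals of measures of the form

$$J(\nu)=\int_0^1\varphi\Big(t,\frac{d\nu}{d\mu}\Big)\,d\mu+\int_0^1h\Big(t,\frac{d\nu_s}{d|\nu_s|}\Big)\,d|\nu_s|,\tag{3}$$

where $\nu_s$ is the $\mu$-singular part of $\nu$. Limits of control problems with measures as controls are studied in [4, 7].

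For $B$ equal to the identity, Freddi and Ioffe [8] (see also [11]) showed that without coercivity the Γ-limit may give the wrong values, and they proposed a substitute of the form (3). Under a mild coercivity condition they also obtained solutions with at most $N$ jumps. Problem (2) enters their framework through the substitution $v=Bu$. After this substitution, however, the control and the system are no longer visible in the limit.

Our question is therefore the following. *Without coercivity, is the limit of (2) again a control problem for the same system, and do the optimal controls themselves converge?* Measures do not suffice for this.

**Example 1** Let $m=1$, $N=2$, $\tau=t-1/2$ and $B=(1,\tau)^T$. Take $f_n=a_n(t)u^2/2$, where $a_n=n^{-3}$ for $|\tau|<1/(2n)$ and $a_n=1$ elsewhere. This is a beam with curvature $u$ and a short soft piece.

The optimal controls have the form $(p_1+p_2\tau)/a_n$. A direct computation shows that the values tend to $3x_2^2$ and that the optimal controls tend to the distribution

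$$6x_2\tau+x_1\delta_{1/2}-\tfrac12x_2\,\delta'_{1/2}.$$

On the other hand, along any $L^1$-bounded sequence the soft piece contributes nothing to $\int\tau u\,dt$ in the limit. By the Cauchy–Schwarz inequality, the limiting cost of such a sequence is at least $6x_2^2$.

In this example the limit value is constant along one direction, and the limit control has order one. That control becomes a measure after multiplication by a polynomial of degree one.

We prove that this is the general picture, provided the subspace $K$ of flat directions of the limit value contains no closed generalized trajectory. The hypothesis involves only $B$ and a subspace of $\mathbb R^N$, and no estimate on the functionals is assumed. For instance, for the functionals $\int f_n(t,\xi^{(N)})\,dt$ of a scalar function $\xi$, it holds as soon as the limit value is not constant. When the hypothesis fails we do not describe the limits, but we show that compactness, convergence of values and the representation can each fail.

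Derivatives of Dirac masses have long been used as controls. Kurzhanskii and Osipov [12] admit them from the outset, and they appear as solutions of singular linear-quadratic problems; see Hautus and Silverman [10] and Guerra and Sarychev [9]. Our condition on $K$ is related to the invertibility conditions of [10]. These works concern a given cost or its regularizations. I know of no earlier compactness criterion, or description of the Γ-limits on distributions, for general sequences (1). The passage from partitions of unity to an integral representation used below is an idea of Bouchitté and Valadier [2]. No result of [8] is used in the proofs.

## 2 Statements of the main results.

The $f_n:[0,1]\times\mathbb R^m\to(-\infty,\infty]$ are normal integrands, not necessarily convex. We assume:

**(A)** *there is a sequence $(\rho_n)$ bounded in $L^1$ such that $f_n(t,0)\le0$ and $f_n(t,u)\ge-\rho_n(t)$ for all $u$ and almost all $t$.*

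This is the normalized form of the assumptions of [8]. Suppose instead that $f_n(t,u_0(t))\le\rho(t)$ and $f_n(t,u)\ge q_n\cdot B(t)u-\rho_n(t)$, with $u_0,\rho$ summable and $(q_n)$ bounded. Then (A) is obtained by translating $u$ and subtracting $q_n\cdot Bu+\rho$.

We use the following notation:

- $\mathcal E=C^\infty([0,1];\mathbb R^m)$;
- $\mathcal E'$ is its dual with the weak\* topology, that is, the space of $\mathbb R^m$-valued distributions supported in $[0,1]$;
- $\|u\|_{-r}=\sup\{\langle u,y\rangle:\ y\in\mathcal E,\ \|y\|_{C^r}\le1\}$;
- $\mathcal N(Y)=\{u\in\mathcal E':\ Y^Tu=0\}$, for a smooth matrix $Y$ with $m$ rows;
- $V_n(x)$ is the value of (2).

We extend $T$ to $\mathcal E'$ by $p\cdot Tu=\langle u,B^Tp\rangle$, and we set $I_n=\infty$ outside $L^1$. Γ-convergence in $\mathcal E'$ is meant sequentially.

The functions $V_n$ are convex by Lyapunov's theorem. They are uniformly bounded below, and $V_n(0)\le0$. Hence a subsequence Γ-converges to a proper, convex, lower semi-continuous function $V$. We set

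$$K(V)=\{e\in\mathbb R^N:\ V(x+e)=V(x)\ \ \forall x\}=(\operatorname{dom}V^*)^\perp .$$

A *loop* is a non-zero $u\in\mathcal E'$ with $Tu=0$. For a subspace $K\subset\mathbb R^N$, let $\mathcal N_K$ be the space of $u\in\mathcal E'$ for which the distribution $Bu$ takes values in $K$. Then $T\mathcal N_K\subset K$. Moreover $\mathcal N_K=\mathcal N(Y)$, where the columns of $Y$ are $B^Tp^i$ for a basis $(p^i)$ of $K^\perp$. We say that $K$ *contains a loop* if $\mathcal N_K$ does.

**Theorem 1** *Assume* (A), *let $V_n$ Γ-converge to $V$, and set $K=K(V)$, $k=\dim K$.*

*(a) If $K$ contains no loop, there are $C$ and $n_0$ such that*

$$\|u\|_{-k}\le C\big(1+I_n(u)^++|Tu|\big)\qquad\forall u\in L^1,\ \forall n\ge n_0.\tag{4}$$

*(b) If $K$ contains a loop, there are integrands $\tilde f_n$ satisfying* (A), *whose value functions Γ-converge to the same $V$, and a sequence $(w_n)$ unbounded in $\mathcal E'$ with $\tilde I_n(w_n)\le0$ and $Tw_n\to0$.*

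*(c) Let $K_0$ be any subspace containing a loop. There are integrands $\hat f_n$ satisfying* (A) *whose value functions have a Γ-limit $\hat V$ with $K(\hat V)\subset K_0$ and $\hat V(0)\le-1$, although $\liminf\hat I_n(u_n)\ge0$ for every sequence bounded in $\mathcal E'$.*

To describe the limits, consider a probability measure $\mu$ on $[0,1]$ and sequences $c_j\in\mathcal E$ and $0\le\gamma_j\in L^1(\mu)$. Suppose that $c_1=0$ and that the vectors $c_j(t)$ span $\mathbb R^m$ for every $t$. Put

$$\varphi(t,v)=\sup_j\big(c_j(t)\cdot v-\gamma_j(t)\big),\qquad h(t,v)=\sup_jc_j(t)\cdot v.\tag{5}$$

A functional (3) with such $\varphi$ and $h$ will be called *regular*. We set it equal to $\infty$ on distributions which are not measures. Thus $\varphi$ is a normal convex integrand with recession function $h$, and $h(t,\cdot)$ is the support function of a lower semi-continuous multifunction whose values have interior points.

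The limiting problems are

$$\text{minimize}\quad J(\Theta^Tu)\quad\text{s.t.}\quad u\in\mathcal E',\ \ Tu=x.\tag{6}$$

**Theorem 2** *In the situation of Theorem 1(a) there are a regular functional $J$, a polynomial $m\times m$ matrix $\Theta$ and a subsequence such that:*

*(a) $I_n$ Γ-converges in $\mathcal E'$ to $u\mapsto J(\Theta^Tu)$;*

*(b) $\det\Theta$ has degree $k$ and all its roots lie in $[0,1]$; moreover $\mathcal N(\Theta)=\mathcal N_K$, and $T$ maps this space bijectively onto $K$;*

*(c) $V$ is the value function of (6); if $Tu_n\to x$ and $I_n(u_n)\to V(x)<\infty$, then $(u_n)$ is relatively compact in $\mathcal E'$ and its cluster points solve (6);*

*(d) for every $x\in\operatorname{dom}V$, problem (6) has a solution for which the $\mu$-singular part of $\Theta^Tu$ consists of at most $N-k$ atoms.*

**Theorem 3** *Let $J$ be regular and let $\Theta$ be a polynomial $m\times m$ matrix with $\det\Theta\not\equiv0$. There are finite convex integrands satisfying* (A) *such that $I_n$ Γ-converges in $\mathcal E'$ to $J(\Theta^T\cdot)$ and $V_n$ Γ-converges to the lower closure of the value function of (6).*

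**Remark 1** If $B$ is the identity, the only subspace without loops is $\{0\}$, and $\Theta$ can be absorbed into $J$. Theorem 2 then gives the Γ-limit (3) and the solutions with $N$ jumps of [8, Theorem 2]. In general, $k$ of the $N$ jumps are replaced by the $k$-dimensional space $\mathcal N(\Theta)$ of free impulses.

It remains to recognize the subspaces without loops. Call $K$ *transversal* if, for at least one $t$, $B(t)v\in K$ implies $v=0$. If $K$ is not transversal, then $\mathcal N_K$ contains a non-zero point mass at every $t$, and so $K$ contains a loop.

Call $B$ *disconjugate* if, for every constant $m\times N$ matrix $P$, the function $\det(PB(t))$ either vanishes identically or has at most $N-m$ zeros in $[0,1]$, counted with multiplicity. As usual, $B$ is *controllable* if the ranges of the $B(t)$ span $\mathbb R^N$.

**Theorem 4** *A controllable $B$ is disconjugate if and only if no transversal subspace contains a loop.*

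For $m=1$ and controllable $B$, every proper subspace is transversal. The four theorems therefore give the following.

**Corollary 1** *Let $m=1$ and let $B$ be controllable. If $B$ is disconjugate, then (4) and the conclusions of Theorem 2 hold for every sequence satisfying* (A) *whose value functions have a non-constant Γ-limit. These limits are exactly the non-constant lower closures of value functions of (6) with $J$ regular and $0\le\deg\Theta\le N-1$. If $B$ is not disconjugate, Theorem 2(c) fails for some sequence with a non-constant limit.*

**Remark 2** The system $\xi_i^{(r_i)}=u_i$, $i=1,\dots,m$, is disconjugate. Indeed $N=\sum r_i$, and the $i$-th column of $PB$ is a polynomial of degree less than $r_i$.

A controllable autonomous system $\dot\xi=A\xi+bu$ with one input is disconjugate if the eigenvalues of $A$ have imaginary parts in $(-\pi,\pi)$. In that case the functions $PB$ are annihilated by a product of disconjugate operators of orders one and two (see [5, Chapter 3]).

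For $\xi^{(N)}=u$ with zero initial data, (4) bounds $\xi^{(N-k)}$ in $L^1$. So a non-constant limit value alone forces a BV bound on all trajectories with bounded cost and bounded end data.

**Remark 3** The order $k$ in (4) cannot be lowered. Take $B=(1,t,\dots,t^{N-1})^T$, $\Theta=t^k$ with $k<N$, and $J(\nu)=\int(1+t)\,d|\nu|$, and apply Theorem 3. Here $\operatorname{dom}V^*=\{p:\ |B^Tp|\le t^k(1+t)\}$, so $\dim K(V)=k$. Prescribe $\int t^ku=1$ and let the other $N-1$ moments vanish. The only solution of (6) is then $(-1)^k\delta_0^{(k)}/k!$.

## 3 Preliminaries

1\. **Γ-convergence and duality.** On a separable metric space every sequence of functions has a Γ-convergent subsequence. The limit is lower semi-continuous and does not change if the functions are replaced by their lower semi-continuous envelopes. On a normed space, Γ-limits of convex functions are convex. For these facts see [6]. We also need two standard results.

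**Proposition 1** *(a)* ([14, Theorem 14.60]) *Let $\mu$ be a finite positive measure and $f$ a normal integrand with $f(\cdot,0)\in L^1(\mu)$. For bounded measurable $y$,*

$$\sup_{u\in L^1(\mu)}\int\big(y\cdot u-f(t,u)\big)\,d\mu=\int f^*(t,y)\,d\mu .$$

*(b)* ([13]) *Let $F_n$, $F$ be proper, convex and lower semi-continuous on a Hilbert space. Suppose that $F_n$ Γ-converges to $F$ in the norm topology and that the liminf inequality also holds along weakly convergent sequences. Then the same is true of $F_n^*$ and $F^*$.*

We write

$$g_n=f_n^*,\qquad G_n(y)=\int_0^1g_n(t,y(t))\,dt,\qquad S_n(p)=G_n(B^Tp).$$

By (A), $g_n\ge0$ and $g_n(t,0)\le\rho_n(t)$. By Proposition 1, $S_n=V_n^*$, and $V_n$ Γ-converges to $V$ if and only if $S_n$ Γ-converges to $V^*$.

2\. **The spaces $\mathcal N(Y)$.** Let $Y$ be a smooth $m\times\ell$ matrix. Denote by $\kappa(t)$ the least order of vanishing at $t$ of its $m\times m$ minors. We put $\kappa(t)=\infty$ if they are all flat at $t$ or if $\ell<m$.

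**Proposition 2** *(a) The elements of $\mathcal N(Y)$ supported at $t$ form a space of dimension $\kappa(t)$, and $\dim\mathcal N(Y)=\sum_t\kappa(t)$. If this sum is finite, all elements of $\mathcal N(Y)$ have finite support.*

*(b) Let $u\in\mathcal N(Y)$ have finite support and order at most $r$. There are $w_\eta\in\mathcal E$ such that*

$$\|w_\eta-u\|_{-r-1}\to0,\qquad\int_0^1|Y^Tw_\eta|\,dt\to0\qquad(\eta\to0).$$

*If $u\ne0$, there is also $z\in\mathcal E$ such that $\langle u,z\rangle=1$ and $\int|z\cdot w_\eta|\,dt$ stays bounded.*

*(c) If $\mathcal N(Y)$ contains a loop, it contains one with finite support.*

PROOF. Fix $t_0$ and put $\tau=t-t_0$. Bring the Taylor series of $Y$ to Smith form over $\mathbb R[[\tau]]$, and realize the transforming matrices by Borel's theorem. This gives smooth matrices $U,Q$, invertible near $t_0$, such that up to a flat error the $i$-th row of $UYQ$ has $\tau^{\kappa_i}$ on the diagonal and zeros elsewhere. Here $\kappa_i=\infty$ stands for a zero row, and $\sum_{i=1}^m\kappa_i=\kappa(t_0)$.

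Write a distribution supported at $t_0$ as $u=U^Tv$, with $v$ supported at $t_0$. Then $Y^Tu=0$ exactly when each $v_i$ is a combination of the $\delta_{t_0}^{(j)}$ with $j<\kappa_i$. Also, every element of $\mathcal N(Y)$ vanishes near the points where $\kappa=0$. This proves (a).

If $\sum\kappa(t)=\infty$, the finitely supported elements form an infinite-dimensional space, on which $T$ is not injective. Together with (a) this proves (c).

For (b), treat each point $t_0$ of the support separately. In $v$, replace $\delta_{t_0}$ by a rescaled mollifier $\psi_\eta$ supported in a subinterval of $[0,1]$ of length $\eta$ adjacent to $t_0$. Call the result $v_\eta$, and let $w_\eta=U^Tv_\eta$ near $t_0$. Both limits follow from

$$\|\psi_\eta^{(j)}-\delta^{(j)}_{t_0}\|_{-j-1}=O(\eta),\qquad\int|\tau|^a|\psi_\eta^{(j)}|\,dt=O(\eta^{a-j}).$$

If some $v_i$ is non-zero and has exact order $j$, take for $z$ a suitable multiple of $\chi\tau^jU^{-1}e_i$, where $\chi$ is a cut-off equal to one near $t_0$. ∎

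3\. **Polynomial matrices.** Let $\Theta$ be a square polynomial matrix with $\det\Theta\not\equiv0$. The space $\Theta\mathcal E$ contains $(\det\Theta)\mathcal E$, which is defined by finitely many conditions on derivatives. Hence $\Theta\mathcal E$ is closed and has finite codimension. In particular it is the annihilator of $\mathcal N(\Theta)$.

By the open mapping theorem there is a continuous linear map $R:\mathcal E\to\mathcal E$ with $R(\Theta y)=y$. Its transpose satisfies

$$\Theta^T(R^T\nu)=\nu\qquad\forall\nu\in\mathcal E'.\tag{7}$$

4\. **Regular functionals.** By a *partition of unity* we mean a sequence $\lambda=(\lambda_j)$ of smooth non-negative functions with sum one, of which only finitely many are non-zero.

**Proposition 3** *Let $J$ be regular.*

*(a) For every $\nu\in\mathcal E'$,*

$$J(\nu)=\sup_\lambda\sum_j\Big(\langle\nu,\lambda_jc_j\rangle-\int\lambda_j\gamma_j\,d\mu\Big).\tag{8}$$

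*(b) Let $c\in\mathcal E$ and $J^*(c)<\infty$. Then $\gamma(t)=\varphi^*(t,c(t))$ is non-negative and $\int\gamma\,d\mu=J^*(c)$. Adding $(c,\gamma)$ to the family in (5) does not change $J$.*

PROOF. (a) Suppose the supremum is finite, and fix $j\ge2$. Partitions involving only the indices $1$ and $j$ show that $\langle c_j\cdot\nu,\lambda\rangle$ is bounded above over smooth $\lambda$ with $0\le\lambda\le1$. Replacing $\lambda$ by $1-\lambda$ bounds it below. So each $c_j\cdot\nu$ is a measure. Near any point, $m$ of the $c_j$ form a basis, and therefore $\nu$ is a measure.

Now let $\nu$ be a measure and put $\sigma=\mu+|\nu_s|$. Let $\psi_j$ be the density of $c_j\cdot\nu-\gamma_j\mu$ with respect to $\sigma$. Then $J(\nu)=\int\sup_j\psi_j\,d\sigma$, while the sum in (8) equals $\int\sum\lambda_j\psi_j\,d\sigma$. The indicators of a finite Borel partition are $\sigma$-almost everywhere limits of smooth partitions of unity. So the supremum over partitions indexed by $j\le r$ is $\int\max_{j\le r}\psi_j\,d\sigma$. Monotone convergence gives (8).

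(b) By (8), $J(sv\delta_t)\le s\,h(t,v)$ for $s>0$. Letting $s\to\infty$, we get $c(t)\cdot v\le h(t,v)$ for all $t$ and $v$. Young's inequality now gives $J^*(c)\le\int\gamma\,d\mu$, and Proposition 1(a) gives the opposite inequality. Finally, $\gamma\ge-\varphi(\cdot,0)\ge0$ and $c\cdot v-\gamma\le\varphi(\cdot,v)$. ∎

## 4 Constructions of $\Theta$, $\mu$ and $\varphi$.

In this section $K=K(V)$ contains no loop. We take (4) for granted; its proof in Sections 5 and 6 is independent of what follows. Choose a basis $p^1,\dots,p^\ell$ of $K^\perp$ in $\operatorname{dom}V^*$, where $\ell=N-k$, and let $Y$ have columns $B^Tp^i$. Since $T$ maps $\mathcal N(Y)$ injectively into $K$,

$$\sum_t\kappa(t)=\dim\mathcal N(Y)\le k.\tag{9}$$

1\. **The abstract limit.** Let $H=W^{k+1,2}([0,1];\mathbb R^m)$. It embeds compactly in $C^k$, so sets bounded for $\|\cdot\|_{-k}$ are relatively compact in $H^*\subset\mathcal E'$.

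Let $F_n$ be the lower semi-continuous envelope of $I_n$ on $H^*$. It inherits (4), and $F_n^*=G_n$ on $H$. It is also convex. To see this, let $u,u'$ have finite cost and let $\chi_i$ be characteristic functions converging weakly\* to a constant $\theta$. Then $\chi_iu+(1-\chi_i)u'$ tends to $\theta u+(1-\theta)u'$ weakly in $L^1$, hence strongly in $H^*$. Its cost tends to $\theta I_n(u)+(1-\theta)I_n(u')$.

Pass to a subsequence along which $F_n$, and hence $I_n$, Γ-converges in $H^*$ to some $F$. Put $F=\infty$ on $\mathcal E'\setminus H^*$. Then $F$ is convex and bounded below, $F(0)\le0$, and $F$ satisfies (4).

By (4), a sequence converging in $\mathcal E'$ along which $F_n$ is bounded converges strongly in $H^*$. This has two consequences. First, $I_n$ Γ-converges to $F$ in $\mathcal E'$. Second, by Proposition 1(b), $G_n$ Γ-converges in $H$ to $G=F^*$.

Recovery sequences give $V(Tu)\le F(u)$. Conversely, if $V(x)<\infty$, there are $u_n$ with $Tu_n\to x$ and $I_n(u_n)\to V(x)$. By (4), any such sequence is relatively compact in $H^*$. Its cluster points satisfy $Tu=x$ and $F(u)\le V(x)$. Thus

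$$V(x)=\inf\{F(u):\ Tu=x\},\tag{10}$$

and the infimum is attained when it is finite.

A net converging in $\mathcal E'$ on which $F$ is bounded eventually lies in a compact subset of $H^*$. So $F$ is lower semi-continuous on $\mathcal E'$, and therefore

$$F(u)=\sup_{y\in D}\big(\langle u,y\rangle-G(y)\big),\qquad D:=\{y\in\mathcal E:\ G(y)<\infty\}.\tag{11}$$

2\. **Construction of $\Theta$.** Let $M$ be the linear span of $D$. Take $y\in D$ with a recovery sequence $y_n$, and a smooth $\lambda$ with $0\le\lambda\le1$. By convexity,

$$G_n(\lambda y_n)\le G_n(y_n)+G_n(0),$$

so $\lambda y\in D$. Hence $M$ is a module over $C^\infty[0,1]$.

By (10), $G(B^Tp)=V^*(p)$, so $M$ contains the columns of $Y$. By Cramer's rule it contains $d\,\mathcal E$ for every $m\times m$ minor $d$ of $Y$. In view of (9), the sum of the squares of these minors is a nowhere vanishing smooth function times the polynomial

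$$W(t)=\prod_s(t-s)^{2\kappa(s)}.$$

Therefore $W\mathcal E\subset M$.

The $\mathbb R[t]$-module $M\cap\mathbb R[t]^m$ lies between $W\mathbb R[t]^m$ and $\mathbb R[t]^m$, so it is free of rank $m$. Let the columns of $\Theta$ be a basis of it. Then $W\cdot\mathrm{Id}=\Theta\Xi$ for a polynomial matrix $\Xi$. It follows that all roots of $\det\Theta$ lie in $[0,1]$ and that $W\mathcal E\subset\Theta\mathcal E$.

By Hermite interpolation, each $y\in M$ is a polynomial plus an element of $W\mathcal E$, and that polynomial belongs to $M$. We conclude that

$$M=\Theta\mathcal E.\tag{12}$$

3\. **Construction of $\mu$ and $\varphi$.** Choose $y_j\in D$, with $y_1=0$, so that the points $(y_j,G(y_j))$ are dense in the graph of $G|_D$ for the topology of $\mathcal E\times\mathbb R$. Write $y_j=\Theta c_j$.

The $c_j(t)$ span $\mathbb R^m$ for every $t$. Indeed, suppose $e\cdot c_j(t)=0$ for all $j$. The continuous functional $y\mapsto e\cdot(Ry)(t)$ then vanishes on $D$, hence on $M$. Taking $y=\Theta e$ gives $e=0$.

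Let $y_{j,n}\to y_j$ in $H$ with $G_n(y_{j,n})\to G(y_j)$. Along a diagonal subsequence, the positive measures $g_n(t,y_{j,n})\,dt$ converge weakly\* on $[0,1]$ for each $j$. Let $\mu$ be a probability measure with respect to which all the limits are absolutely continuous, and let $\gamma_j$ be their densities. Then $\int\gamma_j\,d\mu=G(y_j)$.

For a partition of unity, $\sum\lambda_jy_{j,n}\to\sum\lambda_jy_j$ in $H$. Convexity of $g_n(t,\cdot)$ therefore gives

$$G\Big(\sum_j\lambda_jy_j\Big)\le\sum_j\int\lambda_j\gamma_j\,d\mu.\tag{13}$$

We define $\varphi$, $h$ and the regular functional $J$ by (5) and (3).

## 5 Proofs of the theorems.

1\. **Proof of part (a) of Theorem 1.** We use the following lemma, which is proved in the next section.

**Lemma 1** *Let smooth $m\times\ell$ matrices $Y_n$ converge to $Y$ in $C^\infty$. Suppose that $\dim\mathcal N(Y)\le k$ and that $\mathcal N(Y)$ contains no loop. Then there is $C$ such that, for all large $n$ and all $u\in L^1$,*

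$$\|u\|_{-k}\le C\Big(\int_0^1|Y_n^Tu|\,dt+|Tu|\Big).$$

Take $p^i$ and $Y$ as at the start of Section 4, so that (9) holds. Choose $p^i_n\to p^i$ with $S_n(p^i_n)$ bounded for large $n$, and put $p^0_n=0$. Let $Y_n$ have columns $B^Tp_n^i$, $1\le i\le\ell$. Let $\bar p_n$ be the mean of $p_n^0,\dots,p_n^\ell$.

Set $a_i=p_n^i\cdot B(t)u$. Since $a_0=0$,

$$\max_ia_i\ge\bar p_n\cdot B(t)u+\frac1{\ell+1}\max_i|a_i|.$$

Since $g_n\ge0$,

$$f_n(t,u)\ge\max_ia_i-\sum_{i=0}^\ell g_n(t,B^Tp^i_n).$$

Integrating, we get $\int|Y_n^Tu|\,dt\le C(1+I_n(u)^++|Tu|)$. Lemma 1 now gives (4).

2\. **Proof of part (b) of Theorem 1.** Write $\mathcal N_K=\mathcal N(Y)$. Apply Proposition 2(b) to a loop with finite support, and multiply the approximations by slowly increasing constants. This gives $w^j\in\mathcal E$ and $z\in\mathcal E$ with

$$\int|Y^Tw^j|\,dt+|Tw^j|\to0,\qquad\langle w^j,z\rangle\to\infty.$$

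Let the points $(q^i,V^*(q^i))$ be dense in the graph of $V^*$ over its domain, and let $q^i_n\to q^i$ be recovery sequences for $S_n$. Put $w_n=w^{j(n)}$, where $j(n)\to\infty$ so slowly that $|q_n^i-q^i|\,\|w_n\|_{L^1}\to0$ for every $i$.

Define $\tilde f_n(t,v)=\min\{f_n(t,v),0\}$ if $v=w_n(t)$, and $\tilde f_n=f_n$ otherwise. These are normal integrands satisfying (A), and $\tilde I_n(w_n)\le0$. Their conjugates are $\max\{g_n(t,y),\,y\cdot w_n(t)\}$. Hence

$$S_n(p)\le\tilde S_n(p)\le S_n(p)+\int|B^Tp\cdot w_n|\,dt.$$

For $p=q^i_n$ the last integral tends to zero, because $q^i\in K^\perp$. So the Γ-upper limit of $\tilde S_n$ is at most $V^*$ at each $q^i$. By lower semi-continuity this holds everywhere. Thus $\tilde S_n$ Γ-converges to $V^*$, and the new value functions Γ-converge to $V$.

3\. **Proof of part (c) of Theorem 1.** Write $\mathcal N_{K_0}=\mathcal N(Y)$. By Proposition 2 there are $z,w_n\in\mathcal E$ with

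$$n\int|Y^Tw_n|\,dt+n|Tw_n|\to0,\qquad\langle w_n,z\rangle\to1,\qquad\sup_n\int|z\cdot w_n|\,dt<\infty.$$

Let $\hat f_n(t,v)=z(t)\cdot v/n$ on the segment with end points $\pm nw_n(t)$, and $\hat f_n=\infty$ elsewhere. Then (A) holds with $\rho_n=|z\cdot w_n|$. Pass to a subsequence along which the value functions Γ-converge to some $\hat V$.

For $p\in K_0^\perp$ and controls $u_n$ of finite cost, we have $p\cdot Tu_n\to0$. So $\operatorname{dom}\hat V\subset K_0$, and hence $K(\hat V)\subset K_0$. The controls $-nw_n$ show that $\hat V(0)\le-1$. Finally, $\hat I_n(u)\ge\langle u,z\rangle/n$, and the right-hand side tends to zero along bounded sequences.

4\. **Proof of Theorem 2.** We use the objects of Section 4.

(a) Let $\nu=\Theta^Tu$. By (11) and (13), for every partition of unity,

$$F(u)\ge\Big\langle u,\sum_j\lambda_jy_j\Big\rangle-G\Big(\sum_j\lambda_jy_j\Big)\ge\sum_j\Big(\langle\nu,\lambda_jc_j\rangle-\int\lambda_j\gamma_j\,d\mu\Big).$$

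By (11) and the choice of the $y_j$, the supremum of the right-hand side over partitions with a single non-zero member is already $F(u)$. So $F(u)=J(\Theta^Tu)$ by (8).

(b) By (12), $\mathcal N(\Theta)$ is the annihilator of $D$. It is therefore contained in $\mathcal N(Y)=\mathcal N_K$, which $T$ maps injectively into $K$. We show that $T\mathcal N(\Theta)=K$.

Let $e\in K$. Since $V(\pm je)=V(0)\le0$, there are $u_j^\pm$ with $Tu_j^\pm=\pm je$ and $F(u^\pm_j)\le0$. By (4), along a subsequence $u^\pm_j/j\to u^\pm$, and $Tu^+=e$. For $y\in D$ we have $\langle u_j^\pm,y\rangle\le G(y)$, so $\langle u^\pm,y\rangle\le0$.

By convexity and (4), the sequence $(u_j^++u_j^-)/2$ is bounded, so $u^-=-u^+$. Hence $u^+$ annihilates $D$, that is, $u^+\in\mathcal N(\Theta)$.

It follows that $\mathcal N(\Theta)=\mathcal N_K$ and that this space has dimension $k$. By Proposition 2(a), its dimension is also $\deg\det\Theta$.

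(c) This follows from (a), (10) and the argument leading to (10).

(d) Write $B^Tp^i=\Theta b^i$ and define $L\nu=(\langle\nu,b^i\rangle)_{i\le\ell}$. Let $u$ solve (6) and put $\nu=\Theta^Tu$.

Every measure $\nu'$ with $L\nu'=L\nu$ comes from an admissible control. Indeed, $u'=R^T\nu'$ satisfies $\Theta^Tu'=\nu'$ and $Tu'-x\in K$, and by (b) this error can be removed by an element of $\mathcal N(\Theta)$.

Write $\nu_s=e(t)|\nu_s|$. Let $E$ be a $\mu$-null Borel set which carries $\nu_s$ and on which $h(t,e(t))$ is finite. Consider on $E$ the $|\nu_s|$-integrable map

$$t\mapsto\big((b^i(t)\cdot e(t))_{i\le\ell},\ h(t,e(t))\big)\in\mathbb R^{\ell+1}.$$

In finite dimensions the mean of an integrable map lies in the convex hull of its values. So the integral of this map is a non-negative combination of its values at finitely many points $t_r\in E$.

Among the non-negative combinations of these values with the same first $\ell$ coordinates, minimize the last one. This linear program is bounded below, since $h\ge0$. It therefore has a basic optimal solution $(a_r)$, with at most $\ell=N-k$ non-zero entries. Replacing $\nu_s$ by $\sum a_re(t_r)\delta_{t_r}$ preserves $L\nu$ and does not increase $J$.

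5\. **Proof of Theorem 3.** Let $V$ be the value function of (6). If $V^*(p)<\infty$, then $B^Tp$ is annihilated by $\mathcal N(\Theta)$. By Section 3.3 and Proposition 3(b), there is then $c_p\in\mathcal E$ with

$$B^Tp=\Theta c_p,\qquad V^*(p)=J^*(c_p)=\int\varphi^*(t,c_p(t))\,d\mu.\tag{14}$$

Choose a countable set $\Pi\subset\operatorname{dom}V^*$ such that the points $(p,V^*(p))$, $p\in\Pi$, are dense in the graph of $V^*$. By Proposition 3(b), we may assume that the pairs $(c_p,\varphi^*(\cdot,c_p))$, $p\in\Pi$, are among the $(c_j,\gamma_j)$.

Split $[0,1]$ into finitely many disjoint non-degenerate intervals $\Delta$ of length less than $1/n$, on each of which $c_1,\dots,c_n$ oscillate by less than $1/n$. On $\Delta$ set $\gamma_{j,n}=|\Delta|^{-1}\int_\Delta\gamma_j\,d\mu$. Define

$$\varphi_n(t,v)=\max_{j\le n}\big(c_j(t)\cdot v-\gamma_{j,n}(t)\big),\qquad f_n(t,u)=\varphi_n(t,\Theta(t)^Tu).$$

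Then (A) holds with $\rho_n=\gamma_{1,n}$.

For a fixed partition of unity and large $n$,

$$I_n(u)\ge\sum_j\Big(\langle\Theta^Tu,\lambda_jc_j\rangle-\int\lambda_j\gamma_{j,n}\,dt\Big).$$

Since $\gamma_{j,n}\,dt\to\gamma_j\mu$ weakly\*, the liminf inequality follows from (8).

For the limsup inequality, let $\nu=\Theta^Tu$ satisfy $J(\nu)<\infty$. Put $v_n=\nu(\Delta)/|\Delta|$ on each $\Delta$. Then $v_n\to\nu$ weakly\*. For $t\in\Delta$,

$$|\Delta|\,\varphi_n(t,v_n)\le\max_{j\le n}\Big(\int_\Delta c_j\cdot d\nu-\int_\Delta\gamma_j\,d\mu\Big)+\frac{|\nu|(\Delta)}n .$$

Hence $\limsup\int\varphi_n(t,v_n)\,dt\le J(\nu)$.

Each $\varphi_n$ is Lipschitz in $v$, uniformly in $t$, with some constant $L_n$. So both properties of $v_n$ persist if we set $v_n=0$ on a small enough neighbourhood of the zeros of $\det\Theta$. After this change, $u'_n=(\Theta^T)^{-1}v_n$ is a bounded function. By (7),

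$$e_n:=u+R^T(v_n-\nu)-u'_n\in\mathcal N(\Theta).$$

The elements of $\mathcal N(\Theta)$ have finite support and order at most some fixed $r$. Proposition 2(b) gives $w_n\in\mathcal E$ with

$$\|w_n-e_n\|_{-r-1}+L_n\int|\Theta^Tw_n|\,dt\le1/n.$$

Then $u_n=u_n'+w_n$ tends to $u$ in $\mathcal E'$, and $\limsup I_n(u_n)\le J(\nu)$.

Finally, let $\tilde V$ be the Γ-limit of a subsequence of $(V_n)$. The recovery sequences give $\tilde V\le V$, hence $\tilde V\le V^{**}$. For $p\in\Pi$ and large $n$ we have $S_n(p)\le V^*(p)$ by construction. So $\tilde V^*\le V^*$ on $\Pi$, and by lower semi-continuity everywhere. Thus $\tilde V=V^{**}$ for every such subsequence, which proves the theorem.

6\. **Proof of Theorem 4.** Call a subspace $K$ *overloaded* if $\dim\mathcal N_K>\dim K$. An overloaded subspace contains a loop.

Conversely, suppose that $K$ contains a loop, and put $K_1=T\mathcal N_K\subset K$. The space $\mathcal N_K$ is stable under multiplication by smooth functions $\lambda$, and $\langle Bu,\lambda\rangle=T(\lambda u)$. Hence $\mathcal N_{K_1}=\mathcal N_K$, and $K_1$ is overloaded. If $K$ is transversal, so is $K_1$. It therefore suffices to decide when an overloaded transversal subspace exists.

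Let $K$ be overloaded and transversal at $t_0$. Then $\dim K\le N-m$. If $\dim K<N-m$, controllability gives a vector $B(s)e\notin K+B(t_0)\mathbb R^m$. The subspace $K'=K+\mathbb RB(s)e$ is still transversal at $t_0$. It is also overloaded, since $e\delta_s\in\mathcal N_{K'}\setminus\mathcal N_K$. So we need only consider subspaces of dimension $N-m$.

The transversal subspaces of this dimension are the kernels of the $m\times N$ matrices $P$ with $\det(PB)\not\equiv0$. By Proposition 2(a), $\dim\mathcal N_{\ker P}$ is the number of zeros of $\det(PB)$, counted with multiplicity. Hence an overloaded transversal subspace exists exactly when $B$ is not disconjugate.

7\. **A limit which is not of the form (6).** In the presence of a loop, even the function $V$ may fail to have the stated form.

**Example 2** Let $m=1$ and $B=(1,\ t(1-t)^2,\ t^2(1-t))^T$. For $n\ge3$, let $f_n$ be the indicator function of the following constraints:

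- $0\le u\le n^3$ on $[0,n^{-2}]$;
- $u\le0$ on $[n^{-1},n^{-1}+n^{-2}]$ and on its image under $t\mapsto1-t$;
- $u=0$ elsewhere.

Let $m_0\in[0,n]$ and $m_1,m_2\ge0$ be the integrals of $|u|$ over the three intervals. As long as the first coordinate of $Tu$ stays bounded,

$$Tu=(m_0-m_1-m_2,\ -m_1/n,\ -m_2/n)+O(1/n).$$

So $V$ is the indicator function of $\{x:\ x_2\le0,\ x_3\le0,\ x_2+x_3\ge-1\}$, and

$$V^*(0,a,b)=\max\{0,-a,-b\}.$$

The line $K(V)$ contains the loop $\delta_0-\delta_1$.

Suppose that $V$ were the lower closure of the value function of a problem (6), with $J$ regular and $\Theta\not\equiv0$. Then (14) would hold on the plane $p_1=0$, with $c_p(t)$ scalar and linear in $p$. For a finite convex function $\psi$ of one variable, $\psi'(0;s)-\psi'(0;-s)$ is linear in $s$. Take directional derivatives in (14) at the origin, by monotone convergence, and use the homogeneity of $V^*$. It would follow that $V^*(p)-V^*(-p)$ is linear on this plane. But this function equals $-1$ at each of $(a,b)=(1,0)$, $(0,1)$ and $(1,1)$.

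## 6 Proof of Lemma 1.

1\. Let $d$ be smooth on a compact interval $\Delta$, with $|d^{(r)}|\ge c>0$ there. We claim that there are $s_1,\dots,s_r\in\Delta$ such that

$$|d(t)|\ge\frac c{2^rr!}\prod_{j=1}^r|t-s_j|\qquad\forall t\in\Delta.\tag{15}$$

This is clear for $r=0$. For $r\ge1$, let $s_1$ minimize $|d|$ on $\Delta$, and put

$$d_1(t)=\int_0^1d'\big(s_1+\theta(t-s_1)\big)\,d\theta.$$

Then $2|d(t)|\ge|d(t)-d(s_1)|=|t-s_1|\,|d_1(t)|$. Since $d^{(r)}$ has constant sign, $|d_1^{(r-1)}|\ge c/r$. The claim follows by induction.

2\. By Proposition 2(a), $\kappa$ is non-zero only at finitely many points $t_i$, and $\sum\kappa(t_i)\le k$. For each $i$, choose a minor of $Y$ which vanishes at $t_i$ to order exactly $\kappa(t_i)$.

On a fixed small neighbourhood of $t_i$, and for large $n$, the corresponding minor of $Y_n$ satisfies the hypothesis of step 1 with $r=\kappa(t_i)$ and with $c$ independent of $n$. Outside these neighbourhoods, the largest absolute value of the minors of $Y_n$ is bounded away from zero. By Cramer's rule, $|d_n(t)|\,|v|\le C|Y_n(t)^Tv|$ for every $m\times m$ minor $d_n$ of $Y_n$.

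Since $|t-s|\le1$ on $[0,1]$, multiplying a lower bound by further factors $|t-s|$ only weakens it. So (15) gives monic polynomials $\omega_n$ of degree exactly $k$, with all roots in $[0,1]$, such that

$$|\omega_n(t)|\,|v|\le C|Y_n(t)^Tv|\qquad\forall t\in[0,1],\ \forall v\in\mathbb R^m,\tag{16}$$

with $C$ independent of $n$. If $k=0$, this already proves the lemma.

3\. Let $k\ge1$ and $\|y\|_{C^k}\le1$. Let $\pi$ be the Hermite interpolant of $y$, of degree less than $k$, at the roots of $\omega_n$. All divided differences of $y$ of order at most $k$ are bounded independently of the nodes. By Newton's formula, the coefficients of $\pi$ are therefore bounded and $|y-\pi|\le C|\omega_n|$. With (16) this gives

$$\|u\|_{-k}\le C\Big(\int_0^1|Y_n^Tu|\,dt+\sum_{j<k}\Big|\int_0^1t^ju\,dt\Big|\Big).\tag{17}$$

4\. Suppose that the lemma is false. Then along a subsequence there are $u_n$ with

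$$\|u_n\|_{-k}=1,\qquad\int|Y_n^Tu_n|\,dt+|Tu_n|\to0.$$

Pass to a further subsequence converging weakly\* in $(C^k)^*$ to some $u$. Since $Y_n\to Y$ in $C^k$, we have $Y^Tu=0$. Also $Tu=0$. By (17), at least one moment of $u$ of order less than $k$ is non-zero. So $u$ is a loop in $\mathcal N(Y)$, contrary to the hypothesis. ∎
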